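# Attainable covariances for central mean subspace estimation with missing multivariate response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a $d$-dimensional central mean subspace when the components of a multivariate response are missing at random given $p$ bounded covariates. Suppose the link has Hölder smoothness $s\ge2$ with $s>d/2$, and that density, moment, positivity and identification conditions hold. Then a profile generalized least squares estimator is root-$n$ consistent and asymptotically normal without any model for the selection probabilities. Its covariance is no larger than that of inverse probability weighting.

We then find the best covariance that any estimator can attain, for bounded responses whose densities and pattern probabilities are bounded above and below. Let $\alpha_A$ be the smoothness of the probability that all responses in a set $A$ are observed. Let $\gamma_B$ be the smoothness in the covariates of the conditional density of the responses in $B$. Both are nonincreasing in the set. If no relevant sum $\alpha_A+\gamma_B$ equals $p/2$, the local minimax covariance at smooth interior laws is given by an explicit projection. It depends on the exponents only through the pairs $B\subsetneq A$ with $\alpha_A+\gamma_B>p/2$, and we construct an estimator that attains it. Knowing the marginal selection probabilities does not lower this covariance. It can exceed the semiparametric efficiency bound by an arbitrary factor, and in that case no estimator attains the semiparametric bound at every law of the model.

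*AMS subject classifications:* primary 62H12; secondary 62G20.

*Keywords:* Central mean subspace; Local asymptotic minimaxity; Missing data; Multivariate response; Semiparametric efficiency.

## 1. Introduction

When a response $y\in\mathbb R^q$ is regressed on many covariates $x\in\mathbb R^p$, some structure is needed to estimate $E(y|x)$ accurately. Sufficient dimension reduction, which goes back to Li [8], provides it through a few linear combinations $\beta^\top x$. The smallest column space of a matrix $\beta$ with $E(y|x)=E(y|\beta^\top x)$ is the central mean subspace of Cook and Li [4]. For a fully observed scalar response, Xia et al. [19] estimated it by minimum average variance, and Ma and Zhu [10] and Luo et al. [9] derived the efficient score. For fully observed vector responses, Zhu and Zhong [23] used profile least squares and Zhang et al. [22] developed an efficient semiparametric method.

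Responses are often recorded only in part. Guo et al. [7] treated dimension reduction with a missing scalar response. Fan et al. [6] allowed each component of $y$ to be missing. Their main theorem gives asymptotic normality of an inverse probability weighted (IPW) estimator under logistic models for the marginal selection probabilities, and it leaves open how small the covariance can be. For parametric mean models, Robins and Rotnitzky [13] derived the semiparametric bound, and Rotnitzky et al. [16] compared it with generalized least squares. The efficient score is generally nonlinear in the observed responses. More recently, Berrett [1] attained the bound for linear functionals under nonmonotone missingness and smoothness conditions, and Xu et al. [20] gave closed-form approximations to optimal estimating functions.

Such bounds need not be attainable. Ritov and Bickel [11] and Robins and Ritov [12] exhibited models with a finite bound in which root-$n$ estimation is impossible. Young and Shah [21] optimized the variance within a class of robust influence functions for partially parametric regression. In the present problem the root-$n$ rate remains available, and the question is the exact covariance attainable among all estimators.

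In this article we observe $n$ independent copies of $(x,\delta,Dy)$. Here $\delta\in\{0,1\}^q$ marks the observed responses, $D=\operatorname{diag}(\delta)$, and
$$y=m(\beta^\top x)+\varepsilon,\qquad E(\varepsilon|x)=0,\qquad \delta\perp y\mid x. \tag{1.1}$$
The dimension $d<p$ of the subspace is known. For $A\subseteq\{1,\dots,q\}$ put $\delta_A=\prod_{k\in A}\delta_k$ and $\pi_A(x)=E(\delta_A|x)$, and write $\pi_k=\pi_{\{k\}}$. We improve Theorem 2.1 of [6] in three steps.

1. With bounded covariates, fourth moments and a smooth link, we remove the logistic model and all smoothness conditions on the design, and we reduce the covariance (Theorem 2.1).
2. With bounded responses and bounded densities, we reduce it further by one family of corrections for each pair $B\subsetneq A$ at which $\pi_A$ and the law of $y_B$ are jointly smooth enough (Theorem 2.2).
3. In the same setting, at smooth interior laws and away from critical exponents, we prove that nothing more can be gained, even if the law of $x$ and all $\pi_k$ are known (Theorem 2.3).

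Several tools come from earlier work. Removing bias by regression on a large series space is due to Chen [3] and Donald and Newey [5]. Robinson [15] estimated optimal weights without smoothness. Our corrections are augmentation terms in the sense of [13], with weights like those in [20], and ANOVA decompositions were used for incomplete data in [1]. The random-sign priors follow Birgé and Massart [2] and Robins et al. [14]. The main new ingredient is a family of perturbations, one for each pair $(B,A)$, which together produce exactly the least favorable score.

Section 2 gives the estimators and the theorems. Section 3 quantifies the gains in two examples, and Section 4 concludes. The proofs are in the Appendices.

## 2. Methodology

As in [6], let $\beta=(I_d,\beta_{-d}^\top)^\top$, and split $x$ into its first $d$ coordinates $x_d$ and the remainder $x_{-d}$. The parameter is $\theta=\operatorname{vec}(\beta_{-d})\in\mathbb R^\nu$, where $\nu=d(p-d)$. Put $u_\theta=x_d+\beta_{-d}^\top x_{-d}$, and write $u$ for its value at the true parameter. Let $\dot m$ be the Jacobian of $m$, and define
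$$G=\dot m(u)\otimes x_{-d}^\top,\qquad \Sigma=\operatorname{cov}(\varepsilon|x),\qquad W=(D\Sigma D)^+,\qquad \bar W=E(W|x),$$
where $+$ denotes the Moore–Penrose inverse. For a positive definite matrix function $K(x)$, let
$$h_K(u)=E(K|u)^{-1}E(KG|u),\qquad J(K)=E\{(G-h_K)^\top K(G-h_K)\}.$$
The function $h_K$ minimizes the last expectation in the Loewner order. We identify a pattern $\delta$ with its set $r$ of observed indices and put $\omega_r(x)=P(\delta=r|x)$. The space $C^s$ is the Hölder space with $\lceil s\rceil-1$ derivatives, and the $C^0$ norm is the supremum norm, with no continuity implied.

Fix $L>1$ and $s\ge2$ with $s>d/2$. Let $\Theta=[-L,L]^\nu$, let $\mathcal U$ be a cube containing $u_\theta$ for all $\theta\in\Theta$ and $x\in[0,1]^p$, and let $\mathcal F$ be the ball of radius $L$ in $C^s(\mathcal U,\mathbb R^q)$.

Split the sample into folds $\mathcal D_0,\dots,\mathcal D_3$ of size $N=\lfloor n/\ln n\rfloor$ and a main fold $\mathcal D_4$. The size of the fold in use is denoted by $M$. *Coarse cubes* are the dyadic cubes of $[0,1]^p$ with side of order $1/\ln n$. Let $\mathcal S$ be the space of $\mathbb R^q$-valued piecewise polynomials of degree $\lceil s\rceil-1$ on a partition of $\mathcal U$ into cubes with side of order $n^{-\rho}$, where $1/(2s)<\rho<1/d$.

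Given $\theta'$, weight matrices $\hat W_i$ and $q\times\nu$ matrices $\hat Z_i$ on a fold, fit each column of $\hat Z_i$ by $\hat W_i$-weighted least squares on $\{g(u_{\theta',i}):g\in\mathcal S\}$. Call the fit $\hat h$, and define
$$w=\operatorname{Res}(\hat Z,\hat W,\theta')\quad\text{by}\quad w_i=\hat W_i\{\hat Z_i-\hat h(u_{\theta',i})\}.$$
The first estimator is computed as follows. Undefined quantities receive arbitrary fixed admissible values.

1. On $\mathcal D_0$, let $(\theta^{(0)},\hat m)$ minimize $\sum_i|D_i\{y_i-g(u_{\theta',i})\}|^2$ over $(\theta',g)\in\Theta\times\mathcal F$. Let $\hat G$ be $G$ evaluated at $(\theta^{(0)},\hat m)$.
2. On $\mathcal D_0$, for each coarse cube and pattern, take the sample covariance of the observed responses and clip its eigenvalues to $[1/L,L]$. Its inverse, padded with zeros, is $\hat W(x,\delta)$.
3. For $j=1,\dots,4$, compute on $\mathcal D_j$ the matrices $w=\operatorname{Res}(\hat G,\hat W,\theta^{(j-1)})$ and
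$$\hat J=M^{-1}\sum_iw_i^\top\hat G_i,\qquad \theta^{(j)}=\theta^{(j-1)}+\hat J^{-1}M^{-1}\sum_iw_i^\top y_i. \tag{2.1}$$
For $j\le3$, project $\theta^{(j)}$ onto $\Theta$. Set $\hat\theta=\theta^{(4)}$.

Since $w_i=D_iw_i$, only observed responses are used. Let $\mathcal P$ be the class of laws of $(x,\delta,y)$ that satisfy (1.1) and the following conditions.

**(C1)** $x\in[0,1]^p$, and $x_d$ has a conditional density given $x_{-d}$ that is at most $L$.

**(C2)** $\theta\in\Theta$ and $m\in\mathcal F$.

**(C3)** $\Sigma\succeq I_q/L$, $E(|\varepsilon|^4|x)\le L$, and $\pi_k\ge1/L$ for all $k$.

**(C4)** If $(\theta',g)\in\Theta\times\mathcal F$ and $g(u_{\theta'})=m(u)$ a.s., then $\theta'=\theta$. The matrix $\Omega=J(I_q)$ is nonsingular.

**Remark 2.1.** The inequality $s>d/2$ is the one that the bandwidth condition of [6] imposes on the kernel order. We require this smoothness of the link only. The selection probabilities, $\Sigma$ and $E(x|u)$ may be merely measurable, the index density need not be bounded below, and $x_{-d}$ may be categorical. On the other hand, bounded covariates and fourth moments are stronger than the moment conditions stated in [6]. Our $\Omega$ is the matrix $\Omega_1$ of that paper.

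Throughout, $\|P-P_0\|$ is the total variation distance, and convergence of laws refers to it. Put $V_\emptyset=J(\bar W)^{-1}$.

**Theorem 2.1.** *Let $P_n\to P_0$, with all laws in $\mathcal P$. Under $P_n$,*
$$n^{1/2}\{\hat\theta-\theta(P_n)\}\xrightarrow{d}\mathcal N\{0,V_\emptyset(P_0)\},\qquad \hat J^{-1}\xrightarrow{p}V_\emptyset(P_0).$$
*For every bounded $q\times\nu$ matrix $w(x,\delta)=Dw(x,\delta)$ with $E(w|u)=0$ and $E(w^\top G)$ nonsingular,*
$$V_\emptyset\preceq E(w^\top G)^{-1}E(w^\top\Sigma w)E(G^\top w)^{-1}. \tag{2.2}$$

Taking $P_n=P_0$ gives the usual pointwise statement. IPW corresponds to $w=\operatorname{diag}(\delta_k/\pi_k)\{G-E(G|u)\}$. When $\Sigma$ is constant and diagonal, the right side of (2.2) is then exactly the covariance stated in [6]. For correlated errors it also involves the $\pi_{\{k,l\}}$, which do not appear in the formula of [6], and our comparison is with (2.2).

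We next ask whether $V_\emptyset$ can be improved. Let $\mu=\mu_1\otimes\dots\otimes\mu_q$ be a known product of nondegenerate probability measures on $[-1,1]$, discrete or continuous. For nonempty sets $A$, fix exponents $\alpha_A,\gamma_A\ge0$ that do not increase when $A$ is enlarged. Let $\mathcal H$ be the class of laws satisfying (1.1), (C1)–(C3) and the following conditions.

**(C5)** The density of $x$ on $[0,1]^p$ lies in $[1/L,L]$, and $E\{\dot m(u)^\top\dot m(u)\}\succeq I_d/L$.

**(C6)** $\omega_r\ge1/L$ for every pattern $r$, and $\|\pi_A\|_{C^{\alpha_A}}\le L$ for every nonempty $A$.

**(C7)** Given $x$, $y$ has a $\mu$-density $f$ with values in $[1/L,L]$. Its marginals satisfy $\|f_B(y_B|\cdot)\|_{C^{\gamma_B}}\le L$ for every nonempty $B$ and almost every $y_B$.

Appendix C shows that $\mathcal H\subset\mathcal P$. A *pair* will always mean $(B,A)$ with $\emptyset\ne B\subsetneq A\subseteq\{1,\dots,q\}$. Define
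$$\mathcal G=\{(B,A):\alpha_A+\gamma_B>p/2\},\qquad c_{B,A}=\delta_A/\pi_A-\delta_B/\pi_B.$$
At fixed $x$, let $\mathcal C_{\mathcal G}$ be the linear span of the *contrasts*
$$c_{\{k\},A}\,\varepsilon_k\quad\text{for all pairs }(\{k\},A),\qquad c_{B,A}\,b(y_B)\quad\text{for }(B,A)\in\mathcal G, \tag{2.3}$$
where $b$ is square integrable with $E(b|x)=0$. Let $\varepsilon^\circ=(\delta_k\varepsilon_k/\pi_k)_{k\le q}$ be the IPW residual. Let $e$ be what remains of $\varepsilon^\circ$ after componentwise projection onto $\mathcal C_{\mathcal G}$ in $L^2\{P(\cdot|x)\}$. We set
$$H=\operatorname{cov}(e|x)^{-1},\qquad V_{\mathcal G}=J(H)^{-1}. \tag{2.4}$$
Enlarging $\mathcal G$ can only decrease $V_{\mathcal G}$. For $\mathcal G=\emptyset$ we recover $V_\emptyset$ (Appendix C). The family of all pairs gives a matrix $V_*$, which is the classical semiparametric bound (Appendix D).

Lemma C.1 provides a representation
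$$e=\Lambda(x,\delta)\varepsilon+\sum_{(B,A)\in\mathcal G}\delta_B(\delta_A-\pi_A/\pi_B)\,b_{B,A}(x,y_B), \tag{2.5}$$
with $\Lambda=\Lambda D$, $E(\Lambda|x)=I_q$ and $E(b_{B,A}|x)=0$. The quantities $H$, $\Lambda$ and $b_{B,A}$ at $x$ are functions of $\omega(x)$ and $f(\cdot|x)$. The second estimator keeps $\hat G,\theta^{(2)},\theta^{(3)}$ and continues as follows.

4. On $\mathcal D_0$, in each coarse cube, compute the pattern frequencies and a histogram $\mu$-density of the complete responses, with cells of side of order $1/\ln n$. Replace them by an $L^1$-nearest probability vector and histogram density satisfying $\hat\omega_r\ge1/L$ and $1/L\le\hat f\le L$. Substitution gives $\hat H,\hat\Lambda,\hat b_{B,A}$.
5. On $\mathcal D_3$, average $\operatorname{Res}(\hat G,\hat H,\theta^{(2)})$ over each coarse cube. Clip the entries at a constant that bounds those of $a=H(G-h_H)$ over $\mathcal H$. Call the result $\hat a(x)$.
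6. On $\mathcal D_4$, for each $(B,A)\in\mathcal G$, use the units with $\delta_B=1$ to regress $\hat a^\top\hat b_{B,A}$ on piecewise polynomials in $x$. Let $T_{B,A}$ be the sum of the residuals over the units with $\delta_A=1$. The polynomials have degree $\lceil\max(\alpha_A,\gamma_B)\rceil$, on dyadic cubes with side of order $n^{-\varrho}$, where $1/\{2(\alpha_A+\gamma_B)\}<\varrho<1/p$.
7. On $\mathcal D_4$, compute $w=\operatorname{Res}(\hat\Lambda^\top\hat a,D,\theta^{(3)})$, $\hat J_{\mathcal G}=M^{-1}\sum_iw_i^\top\hat G_i$, and
$$\hat\theta_{\mathcal G}=\theta^{(3)}+\hat J_{\mathcal G}^{-1}M^{-1}\Big(\sum_iw_i^\top y_i+\sum_{(B,A)\in\mathcal G}T_{B,A}\Big).$$

**Theorem 2.2.** *Let $P_n\to P_0$, with all laws in $\mathcal H$. Under $P_n$,*
$$n^{1/2}\{\hat\theta_{\mathcal G}-\theta(P_n)\}\xrightarrow{d}\mathcal N\{0,V_{\mathcal G}(P_0)\},\qquad \hat J_{\mathcal G}^{-1}\xrightarrow{p}V_{\mathcal G}(P_0).$$

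Wald tests of linear hypotheses on $\theta$ follow from either theorem by Slutsky's lemma.

Call a law in $\mathcal H$ *regular* if it is smooth and interior in the following sense. The functions $m$, $\pi_A$ and $f(y|\cdot)$ are infinitely differentiable, with each derivative bounded uniformly in $y$. Moreover, the bounds in (C2), (C3) and (C5)–(C7) hold with some $L'<L$ in place of $L$.

A *loss* is a bounded continuous function $\ell\ge0$ with convex symmetric sublevel sets. For an estimator $T_n$, write
$$\mathcal R_n(T_n,P)=E_P\,\ell[n^{1/2}\{T_n-\theta(P)\}],\qquad \mathcal R(P)=E\,\ell[\mathcal N\{0,V_{\mathcal G}(P)\}].$$

**Theorem 2.3.** *Suppose $\alpha_A+\gamma_B\ne p/2$ for every pair. Let $P_0$ be regular, and let $\mathcal H_0$ consist of the regular laws with the same distribution of $x$ and the same $\pi_1,\dots,\pi_q$ as $P_0$.*

*(i) For every loss, every sequence of estimators $T_n$ and every $\eta>0$,*
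$$\liminf_{n\to\infty}\sup_{P\in\mathcal H_0,\ \|P-P_0\|<\eta}\mathcal R_n(T_n,P)\ \ge\ \mathcal R(P_0)=\lim_{\eta'\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathcal H,\ \|P-P_0\|<\eta'}\mathcal R_n(\hat\theta_{\mathcal G},P).$$

*(ii) The closure $\mathcal Q$ of $\mathcal H_0$ is a complete metric space contained in $\mathcal H$. For every sequence $T_n$ there is a dense $G_\delta$ set of $P\in\mathcal Q$ with the following property: if $n^{1/2}\{T_n-\theta(P)\}\to\mathcal N(0,V)$ under $P$, then $V\succeq V_{\mathcal G}(P)$.*

*(iii) If $V_*(P_0)\ne V_{\mathcal G}(P_0)$, no estimator has the limit $\mathcal N\{0,V_*(P)\}$ at every $P\in\mathcal Q$.*

**Corollary 2.1.** *If $\alpha_A+\gamma_B<p/2$ for every pair, then $\hat\theta$ is locally asymptotically minimax in $\mathcal H$ at every regular law, even among estimators that know the distribution of $x$ and $\pi_1,\dots,\pi_q$.*

**Remark 2.2.**

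(a) The missingness model of [6] makes the $\pi_k$ logistic and does not model $\pi_A$ for $|A|\ge2$ or the error law. It corresponds to $\gamma_B=0$ and $\alpha_A=0$ for $|A|\ge2$, so Corollary 2.1 applies. More generally, the exponents $\alpha_{\{k\}}$ never enter $\mathcal G$. Only joint observation probabilities can help.

(b) A pair $(B,A)$ expresses the restriction that, given $x$, the law of $y_B$ is the same on $\{\delta_A=1\}$ as on $\{\delta_B=1\}$. Every law in the model obeys it. Below the threshold, however, mixtures of such laws are asymptotically indistinguishable from laws that violate it by order $n^{-1/2}$. Only its consequence for the means remains usable.

## 3. Examples

Both examples are exact calculations. In each, $x$ is uniform on $[0,1]^p$, and $L$ is taken large enough for the given $\eta\in(0,1)$.

### 3.1. Comparison with inverse probability weighting

Let $q=2$, $m_1=m_2$, $\Sigma=I_2$, $\pi_1=1/2$ and $\pi_2=\eta$. The covariance in [6] is $(1+1/(2\eta))\Omega^{-1}$, whereas $V_\emptyset=4(1+2\eta)^{-1}\Omega^{-1}$. Their ratio is $(1+2\eta)^2/(8\eta)$, which is unbounded as $\eta\to0$.

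### 3.2. The effect of one pair

Fix a nonempty set $B$ and an index $j\notin B$, and put $A=B\cup\{j\}$. Let $\mu_j$ be uniform on $\{-1,1\}$ and the other $\mu_k$ uniform on $[-1,1]$. Set
$$g(y_B)=\prod_{k\in B}\operatorname{sign}(|y_k|-1/2),\qquad f(y|x)=1+y_j\{m_j(u)+(1-\eta)g(y_B)\}.$$
Here $m_j$ is smooth, $|m_j|\le\eta/2$, and $E(\dot m_j^\top\dot m_j)\succ0$. Let the indicators be independent, with $\pi_j=\eta$ and $\pi_k=1/2$ otherwise. This law is regular, $\Sigma$ is diagonal, and only row $j$ of $G$ is nonzero. We claim that
$$V_{\mathcal G}\succeq(2\eta)^{-1}\Omega^{-1}\ \text{ if }(B,A)\notin\mathcal G,\qquad V_{\mathcal G}\preceq6\cdot2^{|B|}\,\Omega^{-1}\ \text{ if }(B,A)\in\mathcal G. \tag{3.1}$$

Suppose first that $(B,A)\notin\mathcal G$. The variable $S=\delta_j\varepsilon_j/(1-m_j^2)$ is orthogonal to the linear contrasts in (2.3). Its covariance with $c_{B',A'}b(y_{B'})$ is proportional to
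$$\{P(\delta_j=1|\delta_{A'}=1)-P(\delta_j=1|\delta_{B'}=1)\}\,E(\varepsilon_jb|x).$$
This vanishes unless $j\in A'\setminus B'$ and $B\subseteq B'$. By monotonicity of the exponents, no such pair belongs to $\mathcal G$. Hence $E(Se|x)=E(S\varepsilon^\circ|x)$, which is the $j$th unit vector. Projecting $S$ on $e$ gives $H_{jj}\le E(S^2|x)\le2\eta$, so $J(H)\preceq2\eta\,\Omega$.

Now suppose that $(B,A)\in\mathcal G$. The variable $\delta_A(\varepsilon_j-g)/\pi_A+\delta_Bg/\pi_B$ differs from $\varepsilon^\circ_j$ by contrasts. Since $P(y_j\ne g|x)=\eta/2$, its conditional variance is at most $2(2\eta/\pi_A+1/\pi_B)=6\cdot2^{|B|}$. This bounds $(H^{-1})_{jj}$. The inequality $z^\top Hz\ge z_j^2/(H^{-1})_{jj}$ then gives the second part of (3.1).

Thus the minimax covariance can jump by an arbitrarily large factor at each threshold $\alpha_{B\cup\{j\}}+\gamma_B=p/2$. Below it, Theorem 2.3(iii) applies for small $\eta$.

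## 4. Concluding remarks

Under the conditions of Theorem 2.3, the attainable covariance is determined by a finite family of pairs of response sets. Generalized least squares and the semiparametric bound are the two extreme cases, and a model for the marginal selection probabilities has no effect on which case applies.

Some questions remain. When a sum $\alpha_A+\gamma_B$ equals $p/2$, our proofs only place the minimax risk between the risks obtained by including and excluding the critical pairs. The quantities $d$, $s$, $L$ and the exponents are treated as known. The sample splitting was chosen to simplify the proofs, and we have not studied finite-sample performance.

## Appendix A. Auxiliary lemmas

In Appendices A–C, $P_n\to P_0$. The subscripts $n$ and $0$ indicate the law, and unsubscripted population quantities refer to $P_0$. The letters $c$ and $C$ denote positive constants. Convergence *in measure* refers to $P_0$, and is understood in probability for random functions. We choose bounded Borel versions throughout. For uniformly bounded functions, convergence in measure, in $L^2(P_0)$ and in $L^2(P_n)$ are equivalent.

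**Lemma A.1.** *Let all the laws be in $\mathcal P$.*

*(a) If $E_n(|Z|^2|x)\le C$ for all $n\ge0$, then $E_n(Z|x)\to E_0(Z|x)$ in measure. If also $N^{-1}\sum_i|\hat Z_i-Z_i|=o_p(1)$ on a fold of size $N$, then the averages of $\hat Z_i$ over coarse cubes converge in measure to $E_0(Z|x)$.*

*(b) If $z$ is bounded, $E_0(z|u)=0$ and $\theta'_n\to\theta_0$, then $E_n|E_n(z|u_{\theta'_n})|\to0$.*

*(c) If $\|g\|_{C^s}\le2L$, then $\|\dot g(u_{\theta'})\|_{L^2(P)}\le C\|g(u_{\theta'})\|_{L^2(P)}^{1/3}$, uniformly in $\theta'\in\Theta$ and $P\in\mathcal P$.*

*Proof.* It suffices to treat scalar functions.

(a) For $|\phi(x)|\le1$, the Cauchy–Schwarz inequality gives $|E_n\phi Z-E_0\phi Z|\le C\|P_n-P_0\|^{1/2}$. Taking $\phi$ to be the sign of the difference of the two bounded conditional means proves the first claim.

Let $p_j,\hat p_j$ be the true and empirical masses of coarse cube $j$. Let $\bar Z_j$ be the true mean of $Z$ on it, and $\check Z_j$ the average of the $\hat Z_i$. Then
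$$\sum_jp_j\min(|\check Z_j-\bar Z_j|,1)\le\sum_j|\hat p_j-p_j|+\frac1N\sum_i|\hat Z_i-Z_i|+\sum_j\Big|\frac1N\sum_{i\text{ in cube }j}(Z_i-\bar Z_j)\Big|.$$
The first and last terms have means $O[\{(\ln n)^p/N\}^{1/2}]$. The step function $\bar Z$ converges to $E_0(Z|x)$, as one sees by approximating the latter in $L^1$ by a continuous function.

(b) The quantity equals $\sup_{|\phi|\le1}E_n\{z\phi(u_{\theta'_n})\}$. Replacing $E_n$ by $E_0$ changes it by $O(\|P_n-P_0\|)$. Let $\psi(x)$ be $E_0(z|x)$ times the conditional density of $x_d$. The supremum under $P_0$ at $\theta'$ is
$$\int\Big|\int\psi(t-\beta_{-d}'^{\top}x_{-d},x_{-d})\,dP_0(x_{-d})\Big|\,dt.$$
This is continuous in $\theta'$, by continuity of translations in $L^1$ and dominated convergence. It vanishes at $\theta_0$.

(c) Put $\eta=\|g(u_{\theta'})\|_{L^2(P)}$ and take $0<\tau\le C$. Cut each line in direction $j$ into $O(1/\tau)$ intervals on which $\partial_jg$ varies by at most $\tau/2$. On an interval containing a point with $|\partial_jg|>\tau$, the set $\{|g|\le t\}$ has length at most $4t/\tau$. The density of $u_{\theta'}$ is at most $L$, so
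$$P(|\partial_jg|>\tau)\le\eta^2/t^2+Ct/\tau^2.$$
Take $t=(\eta\tau)^{2/3}$ and integrate against $2\tau\,d\tau$. This gives $E|\partial_jg|^2\le C\eta^{2/3}$. ∎

**Lemma A.2.** *We have $\theta_n\to\theta_0$ and $G_n\to G$ in measure. Moreover, $|\theta^{(0)}-\theta_n|=O_p(N^{-1/4})$ and $\|\hat G-G_n\|_{L^2(P_n)}=O_p(N^{-1/12})$.*

*Proof.* The functions $g(u_{\theta'})$, $(\theta',g)\in\Theta\times\mathcal F$, have supremum-norm entropy $O(\eta^{-d/s})$ [18, Theorem 2.7.1]. The criterion $|D(y-g)|^2-|Dy|^2$ is Lipschitz in $g$ with constant $C(1+|y|)$. Since $d/s<2$, its bracketing integral is bounded uniformly over $\mathcal P$. The expected supremum of the empirical process is at most a constant times this integral [17, Corollary 19.35]. The minimizing property and $\pi_k\ge1/L$ therefore give
$$\|\hat m(u_{\theta^{(0)}})-m_n(u_{\theta_n})\|_{L^2(P_n)}=O_p(N^{-1/4}). \tag{A.1}$$

Consider any deterministic $(\theta'_n,g_n)\in\Theta\times\mathcal F$ with $\eta_n=\|g_n(u_{\theta'_n})-m_n(u_{\theta_n})\|_{L^2(P_n)}\to0$. By Lemma A.1(a), $m_n(u_{\theta_n})\to m(u)$ in measure. Compactness of $\Theta\times\mathcal F$ and (C4) give $\theta_n\to\theta_0$ and $\theta_n'\to\theta_0$. Lemma A.1(c), applied to $m_n-m$, gives $G_n\to G$.

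Put $z=G-E_0(G|u)$ and $z_n=z-E_n(z|u_{\theta'_n})$. The matrix $z_n$ is orthogonal to all functions of $u_{\theta_n'}$. A Taylor expansion and Lemma A.1(b) yield
$$E_n[z_n^\top\{m_n(u_{\theta_n})-g_n(u_{\theta'_n})\}]=E_n[z_n^\top\{m_n(u_{\theta_n})-m_n(u_{\theta'_n})\}]=\{\Omega+o(1)\}(\theta_n-\theta'_n).$$
Thus $|\theta_n'-\theta_n|=O(\eta_n)$, and hence $\|(g_n-m_n)(u_{\theta'_n})\|_{L^2(P_n)}=O(\eta_n)$. By Lemma A.1(c), the corresponding matrices $G$ differ by $O(\eta_n^{1/3})$. These bounds hold for every such sequence, so (A.1) completes the proof. ∎

**Lemma A.3.** *Let $\theta'$, $\hat W(x,\delta)$ and $\hat Z(x,\delta)$ be independent of a fold of size $M\ge N$. Suppose that $\theta'\to\theta_0$ in probability, that $\hat Z$ is uniformly bounded, and that $(\hat W,\hat Z)\to(W^0,Z^0)$ in measure. Suppose also that $c\tilde D\preceq\hat W\preceq C\tilde D$, where $\tilde D=D$ or $\tilde D=I_q$. Put*
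$$h=E_0(W^0|u)^{-1}E_0(W^0Z^0|u),\qquad w^0=W^0\{Z^0-h(u)\}.$$
*Then $w=\operatorname{Res}(\hat Z,\hat W,\theta')$ satisfies $\sum_iw_i^\top g(u_{\theta',i})=0$ for all $g\in\mathcal S$, and $M^{-1}\sum_i|w_i-w_i^0|^2=o_p(1)$.*

*Proof.* The first assertion is the normal equation. For the second, work with one column. Let $\Pi$ be the weighted projection, a contraction in the $\hat W$-weighted empirical seminorm, and put $R=Z^0-h(u)$. Then
$$(I-\Pi)\hat Z-R=(I-\Pi)(\hat Z-Z^0)+(I-\Pi)h(u)-\Pi R.$$
The first term is $o_p(1)$. So is the second: the bounded function $h$ can be approximated in $L^2(P_0)$ by a continuous function of $u$, and that function is uniformly approximated by step functions of $u_{\theta'}$.

Let $\|\cdot\|_M$ be the empirical $L^2$ norm and $\tilde\delta_k=\tilde D_{kk}$. Let $\Pi_k$ be the ordinary projection on $\{\tilde\delta_kg_k(u_{\theta'}):g\in\mathcal S\}$. Taking inner products with unit vectors in the range of $\Pi$ bounds the seminorm of $\Pi R$ by
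$$C\|(\hat W-W^0)R\|_M+C\sum_k\|\Pi_kw_k^0\|_M.$$
The first term is $o_p(1)$. Condition on $\theta'$ and let $\zeta_k=E_n(w^0_k|u_{\theta'},\tilde\delta_k)$. Conditioning further on the regressors gives
$$E\|\Pi_k(w_k^0-\zeta_k)\|_M^2\le C\dim(\mathcal S)/M\to0.$$
Since $w^0_k=\tilde\delta_kw^0_k$ and $\pi_k\ge1/L$, we have $|\zeta_k|\le L|E_n(w_k^0|u_{\theta'})|$. This tends to zero by Lemma A.1(b), because $E_0(w^0|u)=0$. ∎

## Appendix B. Proof of Theorem 2.1

Apply Lemma A.1(a) to $1\{\delta=r\}$, $1\{\delta=r\}y_r$ and $1\{\delta=r\}y_ry_r^\top$. It gives $\hat W\to W$ in measure. The same lemma gives $\Sigma_n\to\Sigma$.

Consider step $j$, and suppose that $\theta'=\theta^{(j-1)}$ satisfies $|\theta'-\theta_n|=O_p(N^{-1/4})$. Lemma A.3 applies with $w^0=W(G-h_{\bar W})$. Hence $\hat J\to E_0(w^{0\top}G)=J(\bar W)$. By Taylor's theorem,
$$y_i=m_n(u_{\theta',i})+G_{n,i}(\theta_n-\theta')+\varepsilon_i+O(|\theta_n-\theta'|^2).$$
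The function $m_n$ is uniformly within $O(n^{-\rho s})=o(n^{-1/2})$ of $\mathcal S$, to which $w$ is orthogonal. Lemma A.2 and the Cauchy–Schwarz inequality therefore give, before projection onto $\Theta$,
$$\hat J(\theta^{(j)}-\theta_n)=M^{-1}\sum_iw_i^\top\varepsilon_i+O_p(N^{-1/12}|\theta'-\theta_n|)+o_p(n^{-1/2}). \tag{B.1}$$
Given the earlier folds and all $(x_i,\delta_i)$, the $w_i$ are fixed, and the $\varepsilon_i$ are independent and centered with bounded covariances. Thus
$$M^{-1/2}\sum_i(w_i-w_i^0)^\top\varepsilon_i=o_p(1). \tag{B.2}$$

Projection onto $\Theta$ does not increase the error. The errors of $\theta^{(1)},\theta^{(2)},\theta^{(3)}$ are consequently $O_p(N^{-1/3})$, $O_p(N^{-5/12})$ and $O_p(N^{-1/2})$. At $j=4$ the remainder in (B.1) is $o_p(n^{-1/2})$, and $M/n\to1$.

The vectors $w^{0\top}\varepsilon$ are centered under $P_n$ and have bounded fourth moments. Since $W\Sigma W=W$, their covariance converges to $J(\bar W)$. Lyapunov's theorem proves the limit.

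For (2.2), note that $w^\top\Sigma W=w^\top$. Hence $\operatorname{cov}(w^\top\varepsilon,w^{0\top}\varepsilon)=E\{w^\top(G-h_{\bar W})\}=E(w^\top G)$. The matrix Cauchy–Schwarz inequality gives the claim. ∎

## Appendix C. Proof of Theorem 2.2

We first check that (C5) implies (C4). If $g(u_{\theta'})=m(u)$ a.s., equality holds on the whole cube. Differentiating in $x_d$ and in $x_{-d}$ gives $\dot m(u)(\beta'_{-d}-\beta_{-d})^\top=0$, so $\theta'=\theta$. If $\Omega\operatorname{vec}(\Gamma)=0$, then $\dot m(u)\Gamma^\top\{x_{-d}-E(x_{-d}|u)\}=0$. Since $(u,x_{-d})$ has a joint density, $\operatorname{cov}(x_{-d}|u)\succ0$ a.s. Thus $\dot m(u)\Gamma^\top=0$, and $\Gamma=0$.

Next we identify the case $\mathcal G=\emptyset$. The linear contrasts span the variables $z(\delta)^\top\varepsilon$ with $z=Dz$ and $E(z|x)=0$. The vector $W\varepsilon$ is orthogonal to them, because $W\Sigma z=z$. Also, the components of $\bar W^{-1}W\varepsilon-\varepsilon^\circ$ lie in this span. Hence $e=\bar W^{-1}W\varepsilon$ and $H=\bar W$.

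For general $\mathcal G$ we use the Hoeffding decomposition $L^2(\mu)=\bigoplus_B\mathcal L_B$. Here $\mathcal L_B$ consists of the functions of $y_B$ that integrate to zero in each coordinate of $B$. For each pair, define a closed subspace $\mathcal B_{B,A}\subseteq\mathcal L_B$ by
$$\mathcal B_{B,A}=\begin{cases}\mathcal L_B,&(B,A)\in\mathcal G,\\ \operatorname{span}\{y_k-\int y_k\,d\mu_k\},&(B,A)\notin\mathcal G,\ B=\{k\},\\ \{0\},&\text{otherwise.}\end{cases}$$

**Lemma C.1.** *On the set of $(\omega,f)$ with $\omega_r\ge1/L$ and $1/L\le f\le L$, the space $\mathcal C_{\mathcal G}$ is closed and $cI_q\preceq H\preceq CI_q$. Representation (2.5) holds with $H$, $\Lambda$ and $b_{B,A}\in L^2(\mu)^q$ bounded and continuous as functions of $(\omega,f)\in\mathbb R^{2^q}\times L^1(\mu)$.*

*Proof.* On the Hilbert space $\bigoplus\mathcal B_{B,A}$ define
$$\mathcal Tb=\sum_{(B,A)}c_{B,A}\Big(b^{B,A}-\int b^{B,A}f\,d\mu\Big).$$
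Its range is contained in $\mathcal C_{\mathcal G}$ and contains the linear contrasts. Let $(B,A)\in\mathcal G$, and decompose a function of $y_B$ into components indexed by $B'\subseteq B$. We have $c_{B,A}=c_{B',A}-c_{B',B}$, with $c_{B,B}=0$. For nonempty $B'$, the pairs on the right belong to $\mathcal G$ by monotonicity. So the range is all of $\mathcal C_{\mathcal G}$.

The monomials $\delta_A$ form a basis of the functions on $\{0,1\}^q$. The coefficient of $\delta_A$ in $\mathcal Tb$ has $\mathcal L_B$-component $b^{B,A}/\pi_A$ for every pair $(B,A)$. Therefore $c\|b\|\le\|\mathcal Tb\|\le C\|b\|$ in $L^2(\text{counting}\otimes\mu)$, and the range is closed.

Let $\mathcal M$ denote multiplication by $\omega_rf(y)$. Then $e_k=\varepsilon_k^\circ+\mathcal Tb$, where
$$b=-(\mathcal T^*\mathcal M\mathcal T)^{-1}\mathcal T^*\mathcal M\varepsilon^\circ_k.$$
The operator $\mathcal T$ is norm continuous in $(\omega,f)$, and $\mathcal M$ is strongly continuous. The operator $\mathcal T^*\mathcal M\mathcal T$ is bounded above and below uniformly, so its inverse is strongly continuous. Thus $b$ is bounded and continuous.

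To obtain (2.5), collect $\varepsilon^\circ$ and the terms with $(B,A)\notin\mathcal G$ into $\Lambda\varepsilon$, and use $c_{B,A}=\pi_A^{-1}\delta_B(\delta_A-\pi_A/\pi_B)$. Finally, $E(e|x,y)=\varepsilon$. Hence $L^{-1}\operatorname{cov}_\mu(y)\preceq\Sigma\preceq H^{-1}\preceq\operatorname{cov}(\varepsilon^\circ|x)\preceq CI_q$. ∎

**Step 1: the estimated functions.** A histogram density with $K$ cells has expected $L^1$ error at most $(K/N)^{1/2}+2\|P_n-P_0\|$ plus the error of cell averaging under $P_0$. Here $K$ is a power of $\ln n$, so this tends to zero. The covariate density and the $\omega_r$ are bounded below, so the normalized histograms in step 4 converge in $L^1$ to $(\omega,f)$.

The cell averages of $(\omega,f)$ satisfy the imposed bounds. Passing to a nearest admissible value therefore at most doubles the distance to them. By Lemma C.1, $\hat H$ and $\hat\Lambda$ converge in measure, and $\hat b_{B,A}\to b_{B,A}$ in $L^2(dx\,d\mu)$. Lemma A.3 with $\tilde D=I_q$, followed by Lemma A.1(a), gives $\hat a\to a$.

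**Step 2: the linear part.** We have $D\Lambda^\top=\Lambda^\top$ and $E_0(\Lambda^\top a|u)=E_0(a|u)=0$. Lemma A.3 thus applies in step 7 with $w^0=\Lambda^\top a$, and
$$\hat J_{\mathcal G}\xrightarrow{p}E_0(a^\top G)=J(H). \tag{C.1}$$
The derivations of (B.1) and (B.2) carry over and give
$$n^{1/2}\hat J_{\mathcal G}(\hat\theta_{\mathcal G}-\theta_n)=M^{-1/2}\Big(\sum_ia_i^\top\Lambda_i\varepsilon_i+\sum_{\mathcal G}T_{B,A}\Big)\{1+o(1)\}+o_p(1). \tag{C.2}$$
The Hölder conditions in (C6) and (C7) have not been used so far.

**Step 3: the corrections.** Fix $(B,A)\in\mathcal G$ and one coordinate $g$ of $\hat a^\top\hat b_{B,A}$. Condition on the earlier folds and on all $(x_i,\delta_{B,i})$. On the units with $\delta_B=1$, write the vectors of values of $\delta_A$ and $g$ as $\bar\xi+\xi$ and $\bar g+\zeta$. Here $\bar\xi=\pi_{A,n}/\pi_{B,n}$ and $\bar g=\int gf_{B,n}\,d\mu_B$. By (1.1), $\xi$ and $\zeta$ are independent vectors with independent centered entries, and these entries have bounded variances.

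With $\Pi$ the projection in step 6, the corresponding coordinate of $T_{B,A}$ is
$$\xi^\top\zeta-\xi^\top\Pi\zeta+\bar\xi^\top(I-\Pi)\zeta+\xi^\top(I-\Pi)\bar g+\bar\xi^\top(I-\Pi)\bar g.$$
The last four terms are $o_p(n^{1/2})$, for the following reasons.

- The conditional variance of $\xi^\top\Pi\zeta$ is at most $C\operatorname{tr}\Pi=O(n^{\varrho p})=o(n)$.
- The third term has conditional variance at most $C|(I-\Pi)\bar\xi|^2=o_p(n)$. Indeed, $\bar\xi$ converges in measure to a fixed bounded function, which can be approximated by step functions.
- The fourth has conditional variance at most $C|\bar g|^2=o_p(n)$, since $E_0(b_{B,A}|x)=0$.
- For the fifth, $\bar\xi$ has bounded $C^{\alpha_A}$ norm because $\alpha_B\ge\alpha_A$. On each coarse cube $g$ does not depend on $x$, so $\bar g$ has bounded $C^{\gamma_B}$ norm there. The fine cubes refine the coarse ones. Hence the term is at most $|(I-\Pi)\bar\xi|\,|(I-\Pi)\bar g|\le Cn^{1-\varrho(\alpha_A+\gamma_B)}$.

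The entries of $\xi$ remain centered after conditioning on the responses. We may therefore replace $\zeta$ in $\xi^\top\zeta$ by its $L^2$ limit, at a cost of $o_p(n^{1/2})$.

It follows that the right side of (C.2) is, up to $o_p(1)$, a normalized sum of independent copies of
$$\psi_n=a^\top\Big\{\Lambda\varepsilon+\sum_{\mathcal G}\delta_B(\delta_A-\pi_{A,n}/\pi_{B,n})b_{B,A}\Big\},\qquad\varepsilon=y-m_n(u_{\theta_n}).$$
This vector is centered under $P_n$ and converges to $a^\top e$ in $L^2(dx\otimes\text{counting}\otimes\mu)$. The densities of $P_n$ are uniformly bounded and converge in $L^1$. So the Lindeberg condition holds, and the covariance tends to $E_0(a^\top H^{-1}a)=J(H)$. Together with (C.1), this proves the theorem. ∎

## Appendix D. Proof of Theorem 2.3

We use the local asymptotic minimax theorem [18, Theorem 3.11.5] in the following form. Suppose that for each $t\in\mathbb R^\nu$, under $Q_{n,0}$,
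$$\ln(dQ_{n,t}/dQ_{n,0})=t^\top Z_n-t^\top J't/2+o_p(1),\qquad Z_n\xrightarrow{d}\mathcal N(0,J'),\quad J'\succ0. \tag{D.1}$$
Then for all statistics $U_n$ and every loss,
$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{t\in F}E_{Q_{n,t}}\ell(U_n-t)\ge E\,\ell\{\mathcal N(0,J'^{-1})\}.$$

**Step 1: coordinates for the least favorable score.** Work at $P_0$ and put $S=He$. Then $E(S|x,\delta)=0$, $E(S\varepsilon^{\circ\top}|x)=I_q$, and $S$ is orthogonal to $\mathcal C_{\mathcal G}$. Define
$$F_A=\pi_A^{-1}f_A\,E(\delta_AS|x,y_A),\qquad F_\emptyset=0.$$
Thus $\pi_AF_A$ is the change that the score $S$ produces in the subdensity of $y_A$ on $\{\delta_A=1\}$. These subdensities determine the observed-data law by Möbius inversion. In particular, on $\{\delta=r\}$,
$$\omega_rf_rS=\sum_{A\supseteq r}(-1)^{|A\setminus r|}\pi_A\int F_A\,d\mu_{A\setminus r}. \tag{D.2}$$

Let $\Phi_B$ be the $\mathcal L_B$-component of $F_B$. Since $\int F_A\,d\mu=0$, we can write
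$$F_A=\sum_{\emptyset\ne B\subseteq A}\Phi_B+\sum_{\emptyset\ne B\subsetneq A}\Psi_{B,A},\qquad \Psi_{B,A}\in\mathcal L_B^q. \tag{D.3}$$
For $b\in\mathcal L_B$ we have $E[Sc_{B,A}\{b-E(b|x)\}|x]=\int b\,\Psi_{B,A}\,d\mu$. The properties of $S$ therefore give
$$\Psi_{B,A}\perp\mathcal B_{B,A},\qquad \int y_k\Phi_{\{k\}}\,d\mu=\text{the $k$th unit vector}. \tag{D.4}$$
In particular, $\Psi_{B,A}=0$ for $(B,A)\in\mathcal G$.

Conditions (D.4) and membership in $\mathcal L_B^q$ define fixed affine subspaces. The orthogonal projections onto them map polynomials in $(x,y)$ to polynomials. We may thus replace $\Phi$ and $\Psi$ by polynomials that satisfy the same conditions and are arbitrarily close in $L^2(dx\,d\mu)$. Keep the same letters for them, and let $S'$ be the bounded function defined from them by (D.2) and (D.3). It is close to $S$ in $L^2$.

Take also a polynomial $\tilde h$ close to $h_H$ in $L^2$, and put $v=G-\tilde h(u)$, with columns $v_l$. Then $J'=E(v^\top S'S'^\top v)$ can be made arbitrarily close to $J(H)$. Fix these approximations.

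**Step 2: the perturbed laws.** For fixed $t$, set
$$\theta_t=\theta_0+n^{-1/2}t,\qquad m_t=m-n^{-1/2}\tilde ht,\qquad \Delta_t(x)=m_t(u_{\theta_t})-m(u).$$
Then $\Delta_t=n^{-1/2}vt+O(n^{-1})$, and each derivative of $\Delta_t$ is $O(n^{-1/2})$.

No pair is critical. We can therefore choose $\varrho'>1/p$ with $\varrho'(\alpha_A+\gamma_B)<1/2$ for all $(B,A)\notin\mathcal G$. Divide $[0,1]^p$ into cubes of side $\sigma=1/\lceil n^{\varrho'}\rceil$, so that $n\sigma^p\to0$. Take a smooth function $\phi$ with $0\le\phi\le1$ that vanishes near the boundary of every cube. Choose it to equal one outside a set of volume $O(1/\ln n)$, with derivatives of order $i$ of size $O\{(\ln n/\sigma)^i\}$.

Let $j=(B,A,l)$ range over $(B,A)\notin\mathcal G$ and $l\le\nu$. Define $\kappa_j>0$ by $\kappa_j^2\sigma^{\alpha_A+\gamma_B}=n^{-1/2}$. Then $\kappa_j$ tends to zero polynomially. Put
$$(\tau_j,\tau_j')=\begin{cases}(\kappa_j\sigma^{\alpha_A},\ t_l\kappa_j\sigma^{\gamma_B}),&\alpha_A\le\gamma_B,\\ (t_l\kappa_j\sigma^{\alpha_A},\ \kappa_j\sigma^{\gamma_B}),&\alpha_A>\gamma_B.\end{cases}$$
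Thus $\tau_j\tau_j'=n^{-1/2}t_l$, and the factor $t_l$ is attached to the smaller amplitude.

Assign a sign $\lambda_j=\pm1$ to each $j$ in each cube. Define $P^{\lambda,t}$ by keeping the law of $x$, keeping $\delta\perp y\mid x$, and setting
$$\pi_A^{\lambda,t}=\pi_A+\phi\sum_{B,l}\lambda_{(B,A,l)}\tau_{(B,A,l)},$$
$$f^{\lambda,t}=f+\sum_B\Phi_B^\top\Delta_t+\phi\sum_{j=(B,A,l)}\lambda_j\tau_j'\,\pi_A\,v_l^\top\Psi_{B,A}.$$
The pattern probabilities are recovered from the $\pi_A^{\lambda,t}$ by Möbius inversion. For large $n$, uniformly in $\lambda$, these laws have the following properties.

- All perturbations tend to zero uniformly, and $f^{\lambda,t}$ integrates to one. So $P^{\lambda,t}$ is a probability law and converges to $P_0$.
- The marginal probabilities $\pi_k$ are unchanged, because every pair has $|A|\ge2$.
- By (D.4), the conditional mean of $y$ is exactly $m_t(u_{\theta_t})$.
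- The perturbation of $\pi_A$ has $C^{\alpha_A}$ norm $O\{\max_j\kappa_j(\ln n)^C\}=o(1)$.
- The marginal $f^{\lambda,t}_{B'}$ contains only terms with $B\subseteq B'$. For these $\gamma_B\ge\gamma_{B'}$, so its perturbation has $C^{\gamma_{B'}}$ norm $o(1)$.

Since $P_0$ satisfies its bounds with slack, $P^{\lambda,t}\in\mathcal H_0$ and $\theta(P^{\lambda,t})=\theta_t$.

**Step 3: local asymptotic normality.** Let $Q_{n,t}$ be the law of the observed sample when the signs are independent and uniform. Given the covariates, different cubes are independent. The number of observations that share their cube with another is $O_p(n^2\sigma^p)=o_p(n)$.

Consider first a cube with one observation. Averaging $\pi_A^{\lambda,t}f_A^{\lambda,t}$ over the signs gives
$$\pi_A\Big\{f_A+\sum_{\emptyset\ne B\subseteq A}\Phi_B^\top\Delta_t+n^{-1/2}\phi^2\sum_{\emptyset\ne B\subsetneq A}t^\top v^\top\Psi_{B,A}\Big\}.$$
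At $t=0$ the observation therefore has its conditional law under $P_0$. By (D.2), its likelihood ratio is
$$1+n^{-1/2}t^\top v^\top S'_n+r_n.$$
Here $S'_n$ is obtained from $S'$ by replacing $\Psi$ with $\phi^2\Psi$. It is bounded and conditionally centered, and it equals $S'$ where $\phi=1$. The remainder $r_n$ is conditionally centered and $O(n^{-1})$. Expanding the logarithm and applying the central limit theorem given the covariates, we find that these cubes contribute the right side of (D.1).

Now consider a cube with $k\ge2$ observations. Its conditional density relative to $P_0$ is
$$L_t=E_\lambda\prod_{i=1}^k\Big(1+\sum_j\lambda_j\xi_{ij}\Big)\Big(1+\zeta_{i0}+\sum_j\lambda_j\zeta_{ij}\Big),$$
where $|\xi_{ij}|\le C|\tau_j|$, $|\zeta_{ij}|\le C|\tau'_j|$ and $|\zeta_{i0}|\le Cn^{-1/2}$. Expand the product into at most $C^k$ monomials. Those with no $t$-dependent factor sum to $L_0\ge2^{-k}$.

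A monomial containing some $\zeta_{i0}$ is $O(n^{-1/2})$. Any other $t$-dependent monomial contains a factor that carries some sign $\lambda_j$ and the smaller amplitude for that $j$. Its expectation vanishes unless a second factor carries the same sign. In that case the two factors have product at most $C\kappa_j^2\sigma^{\alpha_A+\gamma_B}=Cn^{-1/2}$. All remaining factors are at most one for large $n$. Hence
$$|L_t/L_0-1|^2\le C^k/n.$$

A given cube contains $k$ observations with probability at most $(Ln\sigma^p)^k/k!$. The sum of the bounds $C^k/n$ over cubes with $k\ge2$ thus has expectation $O\{n^{-1}\sigma^{-p}(n\sigma^p)^2\}=o(1)$. Given the covariates, the product of their ratios $L_t/L_0$ has mean one and variance at most $\exp(\sum C^k/n)-1=o_p(1)$. The product tends to one in probability, which proves (D.1).

**Step 4: proof of (i).** Apply the minimax theorem with $U_n=n^{1/2}(T_n-\theta_0)$. The risk under $Q_{n,t}$ is an average of the risks $\mathcal R_n(T_n,P^{\lambda,t})$. For finitely many $t$ and large $n$, all these laws lie in $\mathcal H_0$ and within $\eta$ of $P_0$. Letting $J'\to J(H)$ proves the inequality.

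If the equality in (i) failed, there would be sample sizes $n_i\uparrow\infty$ and laws $P_i\to P_0$ in $\mathcal H$ along which the risk of $\hat\theta_{\mathcal G}$ stays above $\mathcal R(P_0)$ by a fixed amount. This contradicts Theorem 2.2.

**Step 5: proof of (ii) and (iii).** Take a Cauchy sequence in $\mathcal H_0$. Its conditional densities and pattern probabilities converge almost everywhere along a subsequence. The factorization $\delta\perp y\mid x$ and the numerical bounds pass to the limit. So do the Hölder bounds and (C2), by the Arzelà–Ascoli theorem, and (C5) passes to the limit because $\mathcal F$ is compact in $C^1$. Thus $\mathcal Q$ is complete and contained in $\mathcal H$.

The map $\theta(P)$ is continuous by Lemma A.2. The maps $V_{\mathcal G}$ and $V_*$ are also continuous on $\mathcal H$. To see this, recall that (C.1) uses no Hölder condition, so it holds also for the family of all pairs. Given $P_i\to P$, choose increasing $n_i$ such that, under $P_i$, the estimate $\hat J_{\mathcal G}$ is within $1/i$ of its limit with probability at least $1-1/i$. Applying (C.1) along this sequence gives continuity.

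For a loss $\ell$ and an integer $i$, the set
$$\{P\in\mathcal Q:\ \mathcal R_n(T_n,P)>\mathcal R(P)-1/i\text{ for some }n\ge i\}$$
is therefore open. It is dense, because $\mathcal H_0$ is dense in $\mathcal Q$ and (i) applies at each point of $\mathcal H_0$. Intersect these sets over $i$ and over the losses $\ell(z)=\min\{(c^\top z)^2,1\}$ with $c$ rational. By Baire's theorem the intersection is a dense $G_\delta$.

On this set, $\limsup_n\mathcal R_n(T_n,P)\ge\mathcal R(P)$ for all these losses. The risk of a centered normal law is strictly increasing in $c^\top Vc$, which gives (ii). For (iii), we have $V_*\preceq V_{\mathcal G}$, and by continuity they differ on a neighborhood of $P_0$. That neighborhood meets the set in (ii). ∎

**Identification of $V_*$.** Let $e$ and $H$ be formed with all pairs, at a regular law. Then $\Psi=0$, and Step 2 gives ordinary parametric submodels of $\mathcal H$, whatever the exponents. Their scores approximate $a^\top e$, which therefore lies in the closed tangent space.

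The score of any smooth submodel has the form $\chi(x,\delta)+E(g|x,\delta,Dy)$, where $g$ is the score of $y$ given $x$. Differentiating the mean gives $E(\varepsilon g|x)=G\dot\theta+\psi(u)$ for some function $\psi$. Since $E(e|x,\delta)=0$, $E(e|x,y)=\varepsilon$ and $E(a|u)=0$, the covariance of $a^\top e$ with this score is $J(H)\dot\theta$. Hence $J(H)^{-1}a^\top e$ is the canonical gradient, and its covariance $V_*$ is the semiparametric bound.
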